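\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\thit}{t_{\mathrm{hit}}}
\DeclareMathOperator{\sgn}{sgn}

\title{High-Probability Bounds for Asynchronous SGD under the Polyak--\L ojasiewicz Condition with Markovian Noise:\\ Sharp Thresholds for Delay and Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
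We prove a uniform-in-time high-probability bound for SGD under the P\L\ condition with Markovian and martingale difference noise, allowing stale iterates and gradient samples with any concave modulus of continuity. The delays may be unbounded and may depend on the Markov chain. For Lipschitz samples, the suboptimality is $\cO(\tmix(\log\log k+\log(1/\delta))/k)$ plus an $\cO(k^{-2})$ transient, even when the delay at step $k$ is a small fixed fraction of $k$. A constant factor more delay can destroy convergence. The stepsizes need not depend on the confidence level, the mixing time, or the delays. For $\beta$-H\"older samples and delays of order $k^\nu$, there is one further term, of order $k^{-p}$ with $p=\min\{\beta(2-\nu),\,2\beta(1-\nu)/(1-\beta)\}$, and we prove a matching lower bound. Thus the exponent $1$ survives exactly when $\beta(2-\nu)\ge1$. We apply the results to asynchronous linear regression and to robust regression from Markovian data.
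\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) minimizes a function $f:\R^d\to\R$ through the recursion
\[
x_{k+1}=x_k-\alpha_kG_k,\qquad k\ge0,
\]
in which $G_k$ estimates a gradient of $f$. Write $\Delta(x)=f(x)-\inf f$ and $\Delta_k=\Delta(x_k)$. We seek bounds on $\Delta_k$ that hold at all times simultaneously, with probability at least $1-\delta$. In place of convexity we assume the Polyak--\L ojasiewicz (P\L) condition \cite{polyak,karimi},
\begin{equation}\label{eq:pl}
\|\nabla f(x)\|^2\ge2\mu\Delta(x)\qquad\text{for all }x\in\R^d.
\end{equation}

In decentralized optimization and in learning from time series, the samples behind $G_k$ follow a Markov chain with some mixing time $\tmix$. Kar, Chandak, Singh, Moulines, Bhatnagar and Bambos \cite{kar} gave the first uniform-in-time bound in this setting. For $\alpha_k=a/(k+K_0)$ and $K_0=\Omega(\log(1/\delta))$, their main theorem gives $\Delta_k=\cO(\tmix^2\log(k/\delta)/k)$. Sarkar, Chakrabartty and Aggarwal \cite{sarkar} improved this to $\tmix/k$ times polylogarithmic factors, and showed that the order $\tmix/k$ is necessary.

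Both SGD bounds require each gradient to be evaluated at the current iterate, and each gradient sample to be Lipschitz in that iterate. The first requirement excludes asynchronous computation, which \cite{kar} lists as a future direction. In an asynchronous network a node works with the parameter it last received, so the delays are unbounded and depend on the same chain that selects the data. The second requirement excludes losses such as $|\cdot|^{3/2}$. We remove both requirements and determine the cost of doing so.

\subsection{Our Contributions}
\begin{itemize}
\item We prove a uniform-in-time bound that allows history-dependent delays and any concave modulus of continuity (Theorem~\ref{thm:main}). It has no explicit dependence on the dimension. It holds for every $K_0\ge1$ and every $\delta$, so one stepsize schedule serves all confidence levels.

\item For Lipschitz samples, the leading term is $\cO(\tmix(\log\log k+\log(1/\delta))/k)$. Already without delays, this improves on the bounds of \cite{kar,sarkar}. The same leading term holds for delays up to a small multiple of $1/\alpha_k$, which grows linearly in $k$ (Corollary~\ref{cor:lip}).

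\item For $\beta$-H\"older samples and delays of order $k^\nu$, the worst-case exponent of $1/k$ is
\[
\min\Big\{1,\ \beta(2-\nu),\ \frac{2\beta(1-\nu)}{1-\beta}\Big\}.
\]
When this is less than $1$, our upper and lower bounds match in both $k$ and $\tmix$, with no logarithmic gap (Corollary~\ref{cor:holder} and Theorem~\ref{thm:lower}).

\item The lower bounds use quadratic objectives on $\R^2$ and finite chains. They also show that the delay tolerance for Lipschitz samples cannot in general be raised by more than an absolute constant factor.
\end{itemize}

\subsection{Related Works}

The closest results are \cite{kar,sarkar}, whose noise model we follow. For martingale noise, uniform-in-time bounds with an iterated logarithm appear in \cite{cfw,pham}, and \cite{cfw} shows that the iterated logarithm is needed.

With multiplicative noise and stepsizes independent of $\delta$, a bound linear in $\log(1/\delta)$ cannot in general hold at all times \cite{cmz}. Accordingly, the bounds of \cite{cmz,amz} for stochastic approximation carry a higher power of $\log(1/\delta)$ on the $1/k$ term, while \cite{chandak} lets the stepsizes depend on $\delta$. In our bound the higher power multiplies only the transient.

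Asynchronous stochastic gradient methods go back to \cite{tba}. For independent samples, bounded delays are known to affect only lower-order terms of the expected error \cite{ad,ass,sk}. For Markovian samples, Adibi et al.\ \cite{adibi} prove mean-square bounds for strongly monotone Lipschitz operators, in a model where the sample is delayed along with the iterate. We know of no earlier uniform-in-time bound under \eqref{eq:pl} that allows both Markovian noise and delays.

H\"older conditions are classical in the asymptotic theory of stochastic approximation without delays, where the exponent $1/2$ appears in sufficient conditions \cite{bmp,fort}. Convergence for discontinuous updates is studied in \cite{fmsv}.

Several tools in our proof come from earlier work. These are the Poisson equation \cite{bmp}, its use inside an exponential Lyapunov function \cite{amz}, the first-failure argument \cite{kar}, and the use of a worst-case growth estimate to start the analysis \cite{cmz}. Grouping samples to obtain linear dependence on $\tmix$ is used, in a different form, in \cite{sarkar}. Adding a memory term to a Lyapunov function is standard for delayed systems; see \cite{sk} for SGD.

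\subsection{Outline and Notation}

Section~\ref{sec:model} gives the model, Section~\ref{sec:results} the results, and Section~\ref{sec:outline} the main steps of the proof. Applications follow in Section~\ref{sec:apps}, and the appendices contain the remaining proofs. The norm $\|\cdot\|$ is Euclidean, and $d_{TV}(p,q)=\sup_E|p(E)-q(E)|$. We abbreviate $\tau=\tmix$. Unless stated otherwise, $c$ denotes a positive absolute constant that may change between occurrences.

\section{Problem Formulation}\label{sec:model}

Starting from a deterministic $x_0$, we study
\begin{equation}\label{eq:sgd}
x_{k+1}=x_k-\alpha_kG_k,\qquad G_k=g(\hat x_k,Z_k)+M_{k+1},\qquad \hat x_k=x_{k-d_k},
\end{equation}
where $g$ is measurable and $d_k\in\{0,\dots,k\}$ is the delay. The stepsizes are
\[
\alpha_k=a/u_k,\qquad u_k=k+K_0,\qquad a\ge2/\mu,\qquad K_0\ge1.
\]

\begin{assumption}\label{as:f}
The function $f$ is bounded below, $\nabla f$ is $L$-Lipschitz, and \eqref{eq:pl} holds with $0<\mu\le L$.
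\end{assumption}

The next assumption describes the two sources of noise.

\begin{assumption}\label{as:noise}
The variables $Z_k,M_k,d_k$ are adapted to a filtration $\{\cF_k\}$, with $\E[M_{k+1}\mid\cF_k]=0$ and $\bP(Z_{k+1}\in\cdot\mid\cF_k)=P(Z_k,\cdot)$. The kernel $P$ has an invariant law $\pi$, and for an integer $\tau\ge1$,
\[
\sup_z d_{TV}(P^k(z,\cdot),\pi)\le2^{-\lfloor k/\tau\rfloor}\qquad(k\ge0).
\]
Moreover, $\int g(x,z)\,\pi(dz)=\nabla f(x)$ for all $x$.
\end{assumption}

In particular, an adversary may choose $d_k$ after seeing $Z_k$ and the whole past. As in \cite{kar}, the noise may grow with the objective.

\begin{assumption}\label{as:abc}
There are $A,B\ge0$ and $C>0$ such that $\|g(x,z)\|^2\le A\|\nabla f(x)\|^2+B\Delta(x)+C$ for all $x,z$. Almost surely, $\|G_k\|^2$ obeys the same bound with $x=\hat x_k$.
\end{assumption}

We put $\bar B=(2A+1)L+B$, so that $\bar B\ge L$. The last two assumptions replace Lipschitz continuity and synchrony.

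\begin{assumption}\label{as:mod}
For all $x,y,z$, we have $\|g(x,z)-g(y,z)\|\le\omega(\|x-y\|)$. Here $\omega:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, and vanishes exactly at $0$.
\end{assumption}

\begin{assumption}\label{as:delay}
We have $d_k\le D_k$, where $D_k\ge\tau$ is deterministic and nondecreasing, and $D_k/u_k$ is nonincreasing.
\end{assumption}

Requiring $D_k\ge\tau$ loses nothing, because $D_k$ can be replaced by $\max\{D_k,\tau\}$. The setting of \cite{kar} is the case $d_k=0$, $D_k=\tau$ and $\omega(r)=L_gr$.

\section{Results}\label{sec:results}

Delay and regularity enter through a single scalar sequence. For $\gamma>0$, define
\begin{equation}\label{eq:b}
\theta_k=\alpha_kD_k,\qquad \varrho_k=\alpha_k\sqrt{C\tau D_k},\qquad
b_k(\gamma)=\sup\{s\ge0:\ s\le\omega(\varrho_k+\gamma\theta_ks)\}.
\end{equation}
During $D_k$ steps, the noise moves the iterate by about $\varrho_k$, and a gradient bias of size $s$ moves it by about $\theta_ks$. A displacement $r$ can in turn create a bias $\omega(r)$. Thus $b_k$ is the largest bias that can sustain itself.

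\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2\ge1$ with the following property. Suppose Assumptions~\ref{as:f}--\ref{as:delay} hold, let $\delta\in(0,1)$, and write $b_k=b_k(c_1)$. Let $k_0\ge0$ be any integer such that
\begin{equation}\label{eq:k0}
c_1\sqrt{\bar BL}\,\theta_{k_0}\le1,\qquad
c_2\bar B\Big[\tau\alpha_{k_0}\Big(\frac L\mu+\log\frac{e+\mu a}{\delta}\Big)+\frac{b_{k_0}^2}{\mu C}\Big]\le1.
\end{equation}
Put
\[
K=u_{k_0},\qquad
\bar\Delta=\frac{C+\bar B\Delta_0}{L}\Big(\frac K{K_0}\Big)^{4a\sqrt{\bar BL}},\qquad
\bar b_k=\max_{k_0\le j\le k}\frac{u_j}{u_k}\,b_j,
\]
with $\bar b_k=0$ for $k<k_0$. Then, with probability at least $1-\delta$, for all $k\ge0$,
\begin{equation}\label{eq:main}
\Delta_k\le c_2\left[\frac{aC\tau}{u_k}\Big(\frac L\mu+\log\frac{e+\mu a\log(k+1)}{\delta}\Big)+\frac{\bar b_k^2}{\mu}+\bar\Delta\Big(\frac K{u_k}\Big)^{\mu a}\right].
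\end{equation}
\end{theorem}

The time $k_0$ is used only in the analysis. It exists whenever $D_k=o(k)$. Indeed, $\omega(\varrho_k+\gamma\theta_ks)/s$ is nonincreasing in $s$, and it then tends to $0$ for each fixed $s>0$, so $b_k(\gamma)\to0$. The last term of \eqref{eq:main} is $\cO(k^{-2})$, because $\mu a\ge2$.

\medskip\noindent\textbf{Lipschitz samples:} Linearly growing delays leave the rate unchanged.

\begin{corollary}\label{cor:lip}
Suppose Assumptions~\ref{as:f}--\ref{as:mod} hold with $\omega(r)=L_gr$. Let $L_*=\max\{L_g,\sqrt{\bar BL}\}$, and suppose that for some $D\ge0$,
\[
d_k\le\max\Big\{D,\ \frac1{2c_1L_*\alpha_k}\Big\}\qquad\text{for all }k.
\]
Then, for every $\delta\in(0,1)$, with probability at least $1-\delta$, for all $k\ge0$,
\[
\Delta_k\le c\,\frac{aC\tau}{k+K_0}\Big(\frac{L+L_g}\mu+\log\frac{e+\mu a\log(k+1)}{\delta}\Big)+c\,\bar\Delta\Big(\frac K{k+K_0}\Big)^{\mu a}.
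\]
Here $K$ is the first value of $u_k$ that is at least $c'(D+\tau\log(e/\delta))$, and $c'$ depends only on $a,\mu,L,L_g,\bar B$.
\end{corollary}

To compare with \cite{kar}, take $D=0$ and $K_0=\lceil c'\tau\log(e/\delta)\rceil$. Then $K=K_0$, and the whole bound is $\cO(\tau(\log\log(k+2)+\log(e/\delta))/k)$.

\medskip\noindent\textbf{H\"older samples:} Less regular samples tolerate less delay.

\begin{corollary}\label{cor:holder}
Suppose Assumptions~\ref{as:f}--\ref{as:delay} hold with $\omega(r)=H(r+r^\beta)$ and $D_k=\tau\max\{1,(u_k/\tau)^\nu\}$, where $0<\beta<1$ and $0\le\nu<1$. Set
\[
p=\min\Big\{\beta(2-\nu),\ \frac{2\beta(1-\nu)}{1-\beta}\Big\}.
\]
Then \eqref{eq:main} holds with $\bar b_k^2\le c'(\tau/u_k)^p$ and $K\le K_0+c'\tau\log(e/\delta)$, where $c'$ depends only on $a,\mu,L,\bar B,C,H,\beta,\nu$. For every fixed $\gamma>0$, $b_k(\gamma)^2$ has exact order $(\tau/k)^p$ as $k\to\infty$. Finally, $p\ge1$ if and only if $\beta(2-\nu)\ge1$.
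\end{corollary}

\noindent\textbf{Lower bounds:} The order $\tau/k$ is necessary by \cite{sarkar}. We show that the bias term is necessary as well. A \emph{planar instance} is a problem satisfying Assumptions~\ref{as:f}--\ref{as:delay} with a quadratic objective on $\R^2$, a finite chain, $x_0=0$, $M_k=0$, $\mu=L=1$ and $(A,B,C)=(2,0,4)$. Write $\Delta_T^*=\max_{T/4\le k\le T}\Delta_k$.

\begin{theorem}\label{thm:lower}
Fix $a\ge2$, $K_0\ge a$ and $\tau\ge160$. In (a) and (b), fix a modulus with $\omega(r)\ge2r$.
\begin{enumerate}[(a)]
\item There is a planar instance with $d_k\equiv0$ for which, almost surely, $\Delta_T^*\ge c\,\omega(\tau\alpha_T)^2$ for all large $T$.
\item Let $D_k=o(k)$ be as in Assumption~\ref{as:delay}. For every large $T$, there is a planar instance with
\[
\bP\big(\Delta_T^*\ge c\,b_T(1/60)^2\big)\ge1/48.
\]
\item Let $K_0=a$, $L_g\ge60$, $\omega(r)=L_gr$ and $D_k=\max\{\tau,15/(L_g\alpha_k)\}$. There is a planar instance for which $\Delta_T^*\ge1/18$ for all large $T$, on every sample path.
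\end{enumerate}
\end{theorem}

When $D_k=\tau$, we have $b_k\le2\omega(\sqrt C\tau\alpha_k)$ as soon as $c_1b_k\le\sqrt C$. Part (a) therefore matches $b_k^2$ in the synchronous case. Part (b) shows that the term $(\tau/k)^p$ in Corollary~\ref{cor:holder} cannot be improved uniformly over the class. In part (c) we have $L_*=L_g$, so the delays exceed the tolerance of Corollary~\ref{cor:lip} by only an absolute factor.

These are lower bounds for the iteration \eqref{eq:sgd}, with worst-case delays in (b) and (c). They do not apply to all algorithms. As the model of \cite{kar} permits, the individual fields $g(\cdot,z)$ in the examples are not gradients.

\section{Proof Outline}\label{sec:outline}

The triangle inequality bounds $\|x_k-\hat x_k\|$ by a multiple of $\alpha_kD_k$, which does not even tend to zero for linear delays. We need the smaller scale $\alpha_k\sqrt{\tau D_k}$ that results from cancellation. Enforcing that scale on every window by a union bound would cost a logarithm. We therefore make the recent displacement part of the Lyapunov function.

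The Markovian noise is handled through
\[
V(x,z)=\sum_{j\ge0}\int g(x,z')\,\big(P^j(z,dz')-\pi(dz')\big).
\]

\begin{lemma}\label{lem:poisson}
Let $S(x)=(C+\bar B\Delta(x))^{1/2}$, and let $P$ act on the second argument of $V$. Then $V-PV=g-\nabla f$, and
\[
\|V(x,z)\|\le4\tau S(x),\qquad \|V(x,z)-V(y,z)\|\le4\tau\,\omega(\|x-y\|).
\]
\end{lemma}

One increment of the associated martingale has size of order $\tau$. A sum of $\tau$ consecutive increments also has size of order $\tau$, because it telescopes. Sampling the martingale every $\tau$ steps thus gives linear dependence on $\tau$.

Divide time into epochs by
\[
t_0=k_0,\qquad m_n=\tau\lceil2D_{t_n}/\tau\rceil,\qquad t_{n+1}=t_n+m_n,\qquad t_{-1}=\max\{0,k_0-m_0\}.
\]
Let $\eta_n=\sum_{t_n\le j<t_{n+1}}\alpha_j$, and let $\rho_n$ be the diameter of $\{x_k:t_{n-1}\le k\le t_n\}$. For $k\ge k_0$, put
\[
\Lambda_k=\frac{b_k}{\varrho_k+c_1\theta_kb_k},\qquad Q_k=LC\tau\alpha_k+b_k^2.
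\]
The number $\Lambda_k$ serves as a Lipschitz constant at the relevant length scale. Our Lyapunov function is the $\cF_{t_n}$-measurable variable
\begin{equation}\label{eq:W}
W_n=\Delta(y_n)+\kappa_n\rho_n^2,
\end{equation}
where $y_n=x_{t_n}-\alpha_{t_n}V(x_{t_n},Z_{t_n})$ and $\kappa_n=2400(L+\theta_{t_n}\Lambda_{t_n}^2)$.

\begin{lemma}\label{lem:drift}
There are absolute constants $c_1,c_3\ge1$ such that the following hold for all $n\ge0$, provided that $c_1\sqrt{\bar BL}\,\theta_{k_0}\le1$ and $b_{k_0}<\infty$.
\begin{enumerate}[(a)]
\item We have $W_0\le c_3\bar\Delta$, and $\Delta_k\le\bar\Delta$ for $k\le k_0$. Also, $\Delta_k\le c_3(W_n+C\tau\alpha_{t_n})$ for $t_{n-1}\le k\le t_n$.
\item For $\lambda>0$, on the event $\{c_3\lambda\tau\alpha_{t_n}(C+\bar BW_n)\le1\}$,
\[
\E[e^{\lambda W_{n+1}}\mid\cF_{t_n}]\le\exp\Big(\lambda\Big[(1-\tfrac32\mu\eta_n)W_n+c_3\eta_nQ_{t_n}\big(1+\bar BW_n/C\big)\Big]\Big).
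\]
\end{enumerate}
\end{lemma}

The condition on $\lambda$ contains no factor involving $D_k$ or $\omega$. This is why no logarithm multiplies the bias term in \eqref{eq:main}. The next lemma turns the drift into a bound at all times. For $k\ge k_0$, let
\[
\ell_k=\log\frac{e+\mu a\log(u_k/K)}\delta,\qquad E_k=\frac{Q_k}{\mu C}+\tau\alpha_k\ell_k.
\]

\begin{lemma}\label{lem:barrier}
In the setting of Lemma~\ref{lem:drift}, let $r_k>0$, $k\ge k_0$, be deterministic. Suppose that $u_k^{\mu a}r_k$ is nondecreasing, $W_0\le r_{k_0}/2$, and
\begin{equation}\label{eq:barrier}
26c_3E_k(C+\bar Br_k)\le r_k\qquad(k\ge k_0).
\end{equation}
Then $\bP(W_n\le r_{t_n}\text{ for all }n\ge0)\ge1-\delta$.
\end{lemma}

Theorem~\ref{thm:main} follows from a suitable choice of $r_k$ (Appendix~\ref{app:upper}). In the lower bounds (Appendix~\ref{app:lower}), one coordinate $v$ of the iterate acts as a memory. The other coordinate receives a term $\varsigma(Z_k)h(\hat v_k)$. This term has mean zero for each fixed value of $v$, but has a positive average along the trajectory.

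\section{Applications}\label{sec:apps}

\subsection{Asynchronous Linear Regression}

Consider $N$ nodes with losses $f_i(x)=\frac12\|\mathbf A_ix-\mathbf b_i\|^2$, and let $f=\sum_i\pi_if_i$. The node $Z_k$ that reports at step $k$ follows an irreducible aperiodic chain with invariant law $\pi$, as in the token example of \cite{kar}. Here, however, a node reports the gradient at the parameter it received just after its previous report, or at $x_0$ if there was none. It can therefore compute while the other nodes report.

The quadratic $f$ is P\L, with $\mu$ the smallest nonzero eigenvalue of its Hessian. The field $g(\cdot,i)=\nabla f_i$ is Lipschitz with $L_g=\max_i\|\mathbf A_i\|^2$. Assumption~\ref{as:abc} follows from
\[
\|\nabla f_i\|^2\le2L_gf_i\le2L_g(\Delta+\inf f)/\pi_i.
\]
Let $\thit$ be an integer such that, from any state, each given node is visited in the next $\thit$ steps with probability at least $1/2$.

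\begin{corollary}
With probability at least $1-2\delta$, this algorithm satisfies the bound of Corollary~\ref{cor:lip} with $D=c\,\thit\log(aL_*N\thit/\delta)$. In particular, $\thit$ enters only the $\cO(k^{-2})$ term.
\end{corollary}

\begin{proof}
Put $\epsilon=1/(2c_1aL_*)$ and $J_k=\max\{D,\epsilon u_k\}\ge(D+\epsilon k)/2$. If $d_k>J_k$, then some node was absent for the preceding $\lfloor J_k\rfloor$ steps. Hence
\[
\bP(d_k>J_k\text{ for some }k)\le2N\,2^{-D/(2\thit)}\sum_{k\ge0}2^{-\epsilon k/(2\thit)}\le\delta.
\]
Apply Corollary~\ref{cor:lip} to the recursion with delays $\min\{d_k,\lfloor J_k\rfloor\}$. Outside the displayed event, it coincides with the algorithm.
\end{proof}

\subsection{Robust Regression from Markovian Data}

Let $Z_k=(\varphi_k,\mathsf y_k)$ be a chain with mixing time $\tau$, where $\|\varphi_k\|\le1$ and $|\mathsf y_k|\le1$. Suppose that under $\pi$, the conditional density of $\mathsf y$ given $\varphi$ is at most $p_0$. For $0<\beta<1$, consider
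\[
f(x)=\E_\pi\frac{|\langle\varphi,x\rangle-\mathsf y|^{1+\beta}}{1+\beta}+\frac\mu2\|x\|^2,\qquad
g(x,z)=\psi(\langle\varphi,x\rangle-\mathsf y)\varphi+\mu x,
\]
where $\psi(t)=\sgn(t)|t|^\beta$. These samples are not Lipschitz, but they have modulus $\mu r+2r^\beta$.

Since $\E_\pi[\psi'(t-\mathsf y)\mid\varphi]\le2p_0+1$, the objective is smooth with $L=\mu+2p_0+1$. It is also $\mu$-strongly convex, with a minimizer $x^\star$. The bounds $\|g(x,z)\|\le2+(1+\mu)\|x\|$ and $\|x-x^\star\|^2\le2\Delta(x)/\mu$ give Assumption~\ref{as:abc}.

By Corollary~\ref{cor:holder}, SGD has the rate $\tau\log\log k/k$ whenever $\beta\ge1/2$ and $d_k\le\tau(u_k/\tau)^{2-1/\beta}$. For example, the loss $|\cdot|^{5/3}$ tolerates delays of order $\sqrt{\tau k}$.

\section{Conclusion}

Under the P\L\ condition with Markovian noise, the cost of stale iterates and irregular samples is governed by the scalar fixed point \eqref{eq:b}. For Lipschitz samples, small linear delays do not change the rate. For H\"older samples, the rate is preserved exactly when $\beta(2-\nu)\ge1$. We have not optimized the absolute constants or the power of $K/K_0$ in the transient. Two natural extensions are reads in which different coordinates have different delays, and transition kernels that depend on the iterate.

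\appendix

\section{Proofs of the Upper Bounds}\label{app:upper}

Smoothness gives the standard inequalities
\begin{equation}\label{eq:smooth}
\|\nabla f(x)\|^2\le2L\Delta(x),\qquad \Delta(x)\le2\Delta(y)+L\|x-y\|^2.
\end{equation}
Thus $\|g(x,z)\|\le S(x)$, $\|\nabla f(x)\|\le S(x)$, $\|G_k\|\le S(\hat x_k)$ and $\|M_{k+1}\|\le2S(\hat x_k)$. Since $\nabla S=\bar B\nabla f/(2S)$, the function $S$ is $\sqrt{\bar BL}$-Lipschitz. In particular,
\begin{equation}\label{eq:growth}
S(x_{k+1})\le S(x_k)+\sqrt{\bar BL}\,\alpha_kS(\hat x_k).
\end{equation}
Each iterate is therefore a bounded random variable, and all expectations below are finite.

We use one external concentration result.

\begin{lemma}[{Pinelis \cite[Theorem 3.5]{pinelis}}]\label{lem:pinelis}
Let $X_0=0,X_1,\dots,X_J$ be a martingale in $\R^d$ with $\|X_i-X_{i-1}\|\le h_i$ for constants $h_i$. Then $\bP(\max_i\|X_i\|\ge z)\le2\exp(-z^2/(2\sum_ih_i^2))$ for $z>0$.
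\end{lemma}

\subsection{Proof of Lemma~\ref{lem:poisson}}

For a bounded measurable $\R^d$-valued function $\varphi$,
\[
\Big\|\int\varphi\,d\big(P^j(z,\cdot)-\pi\big)\Big\|\le2\cdot2^{-\lfloor j/\tau\rfloor}\sup\|\varphi\|.
\]
These bounds sum to $4\tau\sup\|\varphi\|$. Taking $\varphi=g(x,\cdot)$ and $\varphi=g(x,\cdot)-g(y,\cdot)$ gives the two estimates. The series converges uniformly in $z$, so $P$ may be applied term by term. The difference $V-PV$ is then the term $j=0$. \qed

\subsection{Proof of Lemma~\ref{lem:drift}}

Write $\eps=1/c_1\le1/100$. The constants $c$ below do not depend on $\eps$, which is fixed in Step~4. For a given $n$, abbreviate
\[
t=t_n,\quad t'=t_{n+1},\quad m=m_n,\quad \eta=\eta_n,\quad \kappa=\kappa_n,
\]
and write $\alpha,\theta,b,\Lambda$ for the values at time $t$.

\paragraph{Step 1: deterministic facts.}
The sequences $\theta_k$ and $\varrho_k=(C\tau\alpha_k\theta_k)^{1/2}$ are nonincreasing, and hence so is $b_k$. Thus $L\theta\le\sqrt{\bar BL}\,\theta\le\eps$. Since $2D_t\le m\le3D_t$ and $1/a\le L/2$,
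\begin{equation}\label{eq:epoch}
m/u_t\le2\eps,\qquad \alpha m/2\le\eta\le3\theta,\qquad \alpha\tau\le\theta.
\end{equation}
For $n\ge1$, we have $D_{t'}\le(1+2\eps)^2D_{t_{n-1}}\le m_{n-1}$. For $n=0$, we have $D_{t'}\le m_0$. In both cases,
\begin{equation}\label{eq:reads}
t_{n-1}\le j-d_j\le j\qquad(t\le j<t').
\end{equation}

For $k\ge k_0$, we have $0<b_k<\infty$, and continuity gives $b_k=\omega(\varrho_k+c_1\theta_kb_k)$. Concavity of $\omega$ and the definition of $\Lambda$ now give
\begin{equation}\label{eq:affine}
\omega(r)\le b+\Lambda r\quad(r\ge0),\qquad \Lambda\theta\le\eps,\qquad \Lambda\varrho_t\le b.
\end{equation}
The sequence $u_k/\Lambda_k=u_k\varrho_k/b_k+c_1u_k\theta_k$ is nondecreasing, so $\Lambda_{t'}\le2\Lambda$. Consequently,
\begin{equation}\label{eq:kappa}
\kappa_{n+1}\le4\kappa,\qquad \kappa\theta\le c\eps,\qquad \kappa\eta\le c\eps,\qquad \kappa C\tau\alpha\le cQ_t.
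\end{equation}

\paragraph{Step 2: the size of the noise, and part (a).}
Define the $\cF_t$-measurable variables
\[
s=2\max_{t_{n-1}\le k\le t}S(x_k),\qquad \sigma=\alpha s\sqrt{\tau m}\ \ge\ \alpha\tau s.
\]
By \eqref{eq:growth} and \eqref{eq:reads}, the running maximum of $S(x_k)$ from time $t_{n-1}$ grows during the epoch by a factor of at most $e^{3\eps}\le2$. So $S(x_k)\le s$ for $t_{n-1}\le k\le t'$.

Lemma~\ref{lem:poisson} gives $\|y_n-x_t\|\le4\alpha\tau S(x_t)$. Hence $|S(y_n)-S(x_t)|\le4\eps S(x_t)$, and $s\le4S(y_n)+2\sqrt{\bar BL}\,\rho_n$. It follows that
\begin{equation}\label{eq:s}
C\le s^2\le32(C+\bar BW_n).
\end{equation}
For $t_{n-1}\le k\le t$, we obtain from \eqref{eq:smooth} that
\[
\Delta_k\le2\Delta(y_n)+L(\rho_n+4\alpha\tau s)^2\le2W_n+cL\alpha^2\tau^2(C+\bar BW_n)\le c(W_n+C\tau\alpha).
\]

Since $K_0\ge1$, we have $\sum_{j<k_0}\alpha_j\le2a\log(K/K_0)$. Iterating \eqref{eq:growth} gives $S(x_k)^2\le L\bar\Delta$ for $k\le k_0$. As $\bar B\ge L$, this implies $\Delta_k\le\bar\Delta$ for these $k$, and $\Delta(y_0)\le4\bar\Delta$. The stepsizes on $[t_{-1},t_0]$ are at most $2\alpha_{k_0}$, so $\rho_0\le6\theta_{k_0}(L\bar\Delta)^{1/2}$. Thus $\kappa_0\rho_0^2\le c\bar\Delta$ by \eqref{eq:kappa}. This proves (a).

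\paragraph{Step 3: the martingale.}
Write $V_j=V(x_t,Z_j)$. For $t\le k\le t'$, define the martingale
\[
N_k=\sum_{j=t}^{k-1}\alpha_j\big[M_{j+1}+V_{j+1}-PV(x_t,Z_j)\big].
\]
The Poisson equation and summation by parts give
\begin{equation}\label{eq:N}
\begin{split}
N_k={}&\sum_{j=t}^{k-1}\alpha_j\big[M_{j+1}+g(x_t,Z_j)-\nabla f(x_t)\big]\\
&+\alpha_kV_k-\alpha_tV_t+\sum_{j=t}^{k-1}(\alpha_j-\alpha_{j+1})V_{j+1}.
\end{split}
\end{equation}
Each bracket in \eqref{eq:N} has norm at most $4s$, and $\|V_j\|\le4\tau s$. Hence $\|N_k-N_{k'}\|\le16\alpha\tau s$ whenever $|k-k'|\le\tau$.

The sampled martingale $(N_{t+i\tau})_{0\le i\le m/\tau}$ therefore has squared increment bounds that sum to $256\sigma^2$. Iterating Hoeffding's lemma gives, for every bounded $\cF_t$-measurable vector $q$,
\begin{equation}\label{eq:mgf1}
\E[e^{\langle q,N_{t'}\rangle}\mid\cF_t]\le e^{128\sigma^2\|q\|^2}.
\end{equation}
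Let $U=\sigma+\max_{t\le k\le t'}\|N_k\|$. Applied conditionally, Lemma~\ref{lem:pinelis} gives
\[
\bP(U\ge17\sigma+z\mid\cF_t)\le2e^{-z^2/(512\sigma^2)}.
\]
Integrating this tail yields $\E[e^{U^2/(c\sigma^2)}\mid\cF_t]\le e$ for a large enough $c$. By Jensen's inequality,
\begin{equation}\label{eq:mgf2}
\E[e^{\zeta U^2}\mid\cF_t]\le e^{c\zeta\sigma^2}\qquad\text{when }0\le c\zeta\sigma^2\le1.
\end{equation}

\paragraph{Step 4: a pathwise recursion.}
Put $h=\nabla f(y_n)$, $\bar\rho=\rho_n+\rho_{n+1}$ and $e_j=g(\hat x_j,Z_j)-g(x_t,Z_j)$. By \eqref{eq:reads}, $\|e_j\|\le\omega(\bar\rho)$ for $t\le j<t'$, however the delays are chosen. Also, $\|\nabla f(x_t)-h\|\le4L\sigma$. From \eqref{eq:sgd} and \eqref{eq:N},
\begin{equation}\label{eq:path}
x_k-x_t=-\sum_{j=t}^{k-1}\alpha_j\big[\nabla f(x_t)+e_j\big]-N_k+\alpha_kV_k-\alpha_tV_t+\sum_{j=t}^{k-1}(\alpha_j-\alpha_{j+1})V_{j+1}.
\end{equation}
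Taking the maximum over $k$ and using \eqref{eq:affine}, we get $\rho_{n+1}\le2\eta(\|h\|+b+\Lambda\bar\rho)+cU$. Since $2\eta\Lambda\le6\eps\le1/2$, this rearranges to
\begin{equation}\label{eq:rho}
\rho_{n+1}\le c\big(\eta\|h\|+\eta b+U+\eps\rho_n\big).
\end{equation}

Taking $k=t'$ in \eqref{eq:path} gives $y_{n+1}=y_n-\eta h-N_{t'}-\eta R$, where
\[
\eta R=\eta(\nabla f(x_t)-h)+\sum_{j=t}^{t'-1}\alpha_je_j+\alpha_{t'}\big[V(x_{t'},Z_{t'})-V_{t'}\big]-\sum_{j=t}^{t'-1}(\alpha_j-\alpha_{j+1})V_{j+1}.
\]
We have $\alpha_{t'}\tau\le\eta$ and $\alpha_j-\alpha_{j+1}=\alpha_j\alpha_{j+1}/a\le L\alpha\alpha_j$. Lemma~\ref{lem:poisson} therefore gives
\[
\|R\|\le5\omega(\bar\rho)+8L\sigma\le5b+5\Lambda\rho_n+5\Lambda\rho_{n+1}+8L\sigma.
\]
By the definition of $y_n$, we also have $\|y_{n+1}-y_n\|\le\rho_{n+1}+8\sigma$. Now use smoothness, $\|h\|\|R\|\le\|h\|^2/16+4\|R\|^2$, $\eta\le3\theta$ and $L\eta\le1$. This gives
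\[
\Delta(y_{n+1})\le\Delta(y_n)-\tfrac{15}{16}\eta\|h\|^2-\langle h,N_{t'}\rangle+400\eta b^2+\tfrac12\kappa(\rho_n^2+\rho_{n+1}^2+\sigma^2).
\]
Add $\kappa_{n+1}\rho_{n+1}^2\le4\kappa\rho_{n+1}^2$ to this inequality. By \eqref{eq:kappa} and \eqref{eq:rho},
\[
5\kappa(\rho_{n+1}^2+\sigma^2)\le c\eps\eta(\|h\|^2+b^2)+c\kappa U^2+c\eps^2\kappa\rho_n^2.
\]
Fix $\eps$ so small that $c\eps\le1/16$ in this display. Then
\begin{equation}\label{eq:Wrec}
W_{n+1}\le\Delta(y_n)+\tfrac34\kappa\rho_n^2-\tfrac78\eta\|h\|^2-\langle h,N_{t'}\rangle+c\eta b^2+c\kappa U^2.
\end{equation}

\paragraph{Step 5: proof of (b).}
By \eqref{eq:epoch}, $\sigma^2\le2\eta\tau\alpha s^2$. On the event in (b), \eqref{eq:s} gives $\lambda\sigma^2\le64\eta/c_3$, and so $\lambda\kappa\sigma^2\le c/c_3$. For $c_3$ large enough, the Cauchy--Schwarz inequality, \eqref{eq:mgf1} and \eqref{eq:mgf2} give
\begin{align*}
\log\E\big[e^{\lambda(-\langle h,N_{t'}\rangle+c\kappa U^2)}\mid\cF_t\big]
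&\le256\lambda^2\sigma^2\|h\|^2+c\lambda\kappa\sigma^2\\
&\le\lambda\big(\tfrac18\eta\|h\|^2+c\eta Q_ts^2/C\big),
\end{align*}
where the last step uses \eqref{eq:kappa}. Finally, \eqref{eq:pl} and $\mu\eta\le3\eps$ imply
\[
\Delta(y_n)-\tfrac34\eta\|h\|^2+\tfrac34\kappa\rho_n^2\le(1-\tfrac32\mu\eta)W_n.
\]
Combining these two bounds with \eqref{eq:Wrec}, \eqref{eq:s} and $b^2\le Q_t$ proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:barrier}}

Let $T_{-1}=0$, $T_n=\mu\sum_{i\le n}\eta_i$ and $q_n=4\log(3(1+T_n)^2/\delta)$. We have
\[
T_n\le\mu\alpha_{k_0}+\mu a\log(u_{t_n}/K)+\mu\eta_n\le1+\mu a\log(u_{t_n}/K),
\]
so $q_n\le13\ell_{t_n}$. Define
\[
\Phi_n=\exp\big(-q_n(1-W_n/r_{t_n})_+\big),\qquad n_*=\inf\{n:W_n>r_{t_n}\}.
\]
Then $\Phi_0\le e^{-q_0/2}$, and $\Phi_{n_*}=1$ when $n_*<\infty$.

Work on $\{n_*>n\}$, with $t,t',\eta$ as before. Since $\eta\ge a\log(u_{t'}/u_t)$, we have
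\[
r_{t'}/r_t\ge(u_t/u_{t'})^{\mu a}\ge1-\mu\eta\ge1/2.
\]
Take $\lambda=q_n/r_{t'}\le26\ell_t/r_t$. By \eqref{eq:barrier}, Lemma~\ref{lem:drift}(b) applies, and $c_3Q_t(1+\bar BW_n/C)\le\mu r_t/4$. As $q_{n+1}\ge q_n$, we also have
\[
\Phi_{n+1}\le e^{-q_n+\lambda W_{n+1}},\qquad \Phi_n\ge e^{-q_n+\lambda(1-\mu\eta)W_n}.
\]
Therefore
\[
\E[\Phi_{n+1}\mid\cF_t]\le\Phi_n\exp\big(\lambda\mu\eta(r_t/4-W_n/2)\big).
\]
If $W_n\ge r_t/2$, the right side is at most $\Phi_n$. Otherwise $\Phi_n\le e^{-q_n/2}$, and convexity of the exponential together with $2\mu\eta\le1$ gives
\[
\E[\Phi_{n+1}\mid\cF_t]-\Phi_n\le e^{-q_n/2}\big(e^{\mu\eta q_n/2}-1\big)\le2\mu\eta\,e^{-q_n/4}.
\]
Summing the increments of the stopped process, we conclude that
\[
\bP(n_*<\infty)\le\sup_n\E\Phi_{n\wedge n_*}\le\frac{\delta^2}9+\frac{2\delta}3\sum_{n\ge0}\frac{T_n-T_{n-1}}{(1+T_n)^2}\le\delta,
\]
because the last sum is at most $\int_0^\infty(1+x)^{-2}dx=1$. \qed

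\subsection{Proof of Theorem~\ref{thm:main}}

Set $c_2=208c_3^2$. For $k\ge k_0$, let
\[
r_k=52c_3\Big[\bar\Delta(K/u_k)^{\mu a}+C\tau\alpha_k(L/\mu+\ell_k)+\bar b_k^2/\mu\Big].
\]
The sequence $u_k^{\mu a}r_k$ is nondecreasing, because $\mu a\ge2$ and $u_k\bar b_k$ is nondecreasing. Lemma~\ref{lem:drift}(a) gives $W_0\le r_{k_0}/2$. By construction, $26c_3CE_k\le r_k/2$.

For $y=u_k/K\ge1$,
\[
\ell_k\le\log\frac{e+\mu a}\delta+\log y\le y\log\frac{e+\mu a}\delta.
\]
Together with \eqref{eq:k0} and the monotonicity of $Q_k$, this gives $\bar BE_k\le1/c_2$. So \eqref{eq:barrier} holds, and with probability at least $1-\delta$ we have $W_n\le r_{t_n}$ for all $n$.

On this event, let $n\ge1$ and $t_{n-1}<k\le t_n$. Since $\mu a\log(u_{t_n}/u_k)\le\mu\eta_{n-1}\le1$, we have $\ell_{t_n}\le2\ell_k$. The sequence $\bar b_k$ is nonincreasing for $k\ge k_0$, because $b_k$ is. Hence $r_{t_n}\le2r_k$, and Lemma~\ref{lem:drift}(a) gives
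\[
\Delta_k\le2c_3r_{t_n}\le4c_3r_k.
\]
As $u_k/K\le k+1$, this proves \eqref{eq:main} for $k>k_0$. For $k\le k_0$, use $\Delta_k\le\bar\Delta$ and $u_k\le K$. \qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
Take $D_k=\max\{\tau,D,1/(2c_1L_*\alpha_k)\}$, which satisfies Assumption~\ref{as:delay}. Once $u_k\ge2c_1aL_*\max\{\tau,D\}$, we have $\theta_k=1/(2c_1L_*)$. Every $s$ admitted in \eqref{eq:b} then satisfies $s\le L_g\varrho_k+s/2$. Thus
\[
b_k^2\le4L_g^2C\tau\alpha_k\theta_k\le2L_gC\tau\alpha_k.
\]
So \eqref{eq:k0} holds as soon as $u_{k_0}\ge c'(D+\tau\log(e/\delta))$. Since $u_j^2\alpha_j$ is increasing, we also have $\bar b_k^2\le2L_gC\tau\alpha_k$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
For $y=u_k/\tau\ge1$, we have $\varrho_k=a\sqrt C\,y^{\nu/2-1}$ and $\theta_k=ay^{\nu-1}$. Hence $b=b_k(\gamma)$ depends on $k,K_0,\tau$ only through $y$, and tends to $0$ as $y\to\infty$.

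For large $y$, the identity $b=\omega(\varrho_k+\gamma\theta_kb)$ gives $b\asymp\varrho_k^\beta+(\theta_kb)^\beta$. Since $b>0$, it follows that
\[
b\asymp\varrho_k^\beta+\theta_k^{\beta/(1-\beta)}\asymp y^{-p/2},
\]
with constants depending only on $a,C,H,\beta,\nu,\gamma$. Thus \eqref{eq:k0} holds once $u_{k_0}\ge c'\tau\log(e/\delta)$. Because $p<2$, the same upper bound holds for $\bar b_k$.

Finally, $\beta(2-\nu)\ge1$ is equivalent to $\beta(1-\nu)\ge1-\beta$, in which case the second expression in $p$ is at least $2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $x=(w,v)$. In every construction, $\Delta(x)\ge w^2/2$, and the first coordinate obeys
\[
w_{k+1}=w_k-\alpha_kw_{k-d_k}+\alpha_k\phi_k,\qquad \phi_k=\varsigma_kh(v_{k-d_k}),
\]
where $\varsigma_k$ is a function of $Z_k$. Let $I$ be the set of integers in $[T/2,T)$, and put
\[
\bar\phi=\sum_{k\in I}\alpha_k\phi_k\Big/\sum_{k\in I}\alpha_k.
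\]
For large $T$, we have $D_T\le T/4$. We also have $\sum_I\alpha_k\ge1$, since this sum tends to $a\log2$. Summing the recursion over $I$ gives
\[
|\bar\phi|\sum_I\alpha_k\le\Big(2+\sum_I\alpha_k\Big)\max_{T/4\le k\le T}|w_k|.
\]
Hence
\begin{equation}\label{eq:avg}
\Delta_T^*\ge\bar\phi^2/18.
\end{equation}

In each case $g-\nabla f$ has $\pi$-mean zero and squared norm at most $2$, which gives Assumption~\ref{as:abc} with $(A,B,C)=(2,0,4)$. In (a) and (b), $g-\nabla f$ has modulus $\omega/2$. Then $g$ has modulus $r+\omega(r)/2\le\omega(r)$.

\subsection{Part (a): no delay}

Let $m=\lfloor\tau/4\rfloor$. The chain lives on $\{0,\dots,4m\}$ and starts at $0$. From $z\ge1$ it moves to $z-1$. From $0$ it jumps to $4m$ with probability $1/(8m)$, and otherwise stays. For every $z$,
\[
P^{4m}(z,\{0\})\ge(1-1/(8m))^{4m}\ge1/2,
\]
so the mixing bound holds by Doeblin's coupling. The invariant law gives mass $1/(12m)$ to each nonzero state. Call a passage from $4m$ down to $1$ a \emph{tour}.

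Define $Y(z)=\min\{z,m,(3m-z)_+\}$. Let $J(0)=0$, and $J(z)=Y(z-1)-Y(z)$ for $z\ge1$. With $Y_k=Y(Z_k)$, we have $J(Z_k)=Y_{k+1}-Y_k$. Let $\varsigma=1$ on $(m,2m]$, where $Y=m$. Let $\varsigma=-1$ on $(3m,4m]$, where $Y=0$, and let $\varsigma=0$ elsewhere. Both $J$ and $\varsigma$ have $\pi$-mean zero. Take
\[
f=\tfrac12(w^2+v^2),\qquad g=\big(w-\varsigma(z)h(v),\ v-J(z)\big),\qquad h(v)=\tfrac14\sgn(v)\min\{\omega(|v|),1\}.
\]
By subadditivity and monotonicity of $\omega$, the function $h$ has modulus $\omega/2$.

The second coordinate satisfies $v_{k+1}=(1-\alpha_k)v_k+\alpha_k(Y_{k+1}-Y_k)$. Put $\alpha_{-1}=\alpha_0$, and define $\bar Y_k$ by $v_k=\alpha_{k-1}(Y_k-\bar Y_k)$. Substitution gives $\bar Y_0=0$ and
\[
\bar Y_{k+1}=(1-\epsilon_k)\bar Y_k+\epsilon_kY_k,\qquad \epsilon_0=\alpha_0,\quad \epsilon_k=\alpha_{k-1}(1-1/a)\ \ (k\ge1).
\]
Since $K_0\ge a$, all $\epsilon_k$ lie in $[0,1]$. Thus $\bar Y_k\in[0,m]$, and so $\phi_k\ge0$ for every $k$.

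For large $T$, $\bar Y_k$ varies by at most $m/4$ during any tour in $I$. If $\bar Y_k\le m/2$ at the start of the tour, then $v_k\ge\alpha_Tm/4$ at the $m$ steps with $\varsigma=1$. Otherwise, $v_k\le-\alpha_Tm/4$ at the $m$ steps with $\varsigma=-1$. In both cases, $m$ steps of the tour satisfy
\[
\phi_k\ge\tfrac14\omega(\alpha_Tm/4)\ge\omega(\tau\alpha_T)/128.
\]
By the ergodic theorem, $I$ almost surely contains $(1+o(1))|I|/(12m)$ complete tours. The stepsizes on $I$ lie in $[\alpha_T,2\alpha_T]$. Therefore $\bar\phi\ge c\,\omega(\tau\alpha_T)$ for all large $T$, and \eqref{eq:avg} proves (a). \qed

\subsection{Part (b): sublinear delays}

Let $b=b_T(1/60)$. For large $T$, we have $b\le1$ and $b=\omega(\varrho_T+\theta_Tb/60)$. Hence
\[
b\le\omega(2\varrho_T)\qquad\text{or}\qquad b\le\omega(\theta_Tb/30).
\]
In both cases we take $f=w^2/2$.

\paragraph{Case 1: $b\le\omega(2\varrho_T)$.}
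Let $Z_k=(\varsigma_k,\chi_k)$, where the $\varsigma_k$ are independent uniform signs. Independently of them, $\chi_k$ is a stationary sign chain that is resampled uniformly with probability $1/\tau$ at each step. The distance to stationarity after $k\ge1$ steps is $\frac12(1-1/\tau)^k$, so the mixing bound holds. Set
\[
r=\frac{\alpha_T\sqrt{\tau D_T}}{40},\qquad q=\frac{\omega(r)}4,\qquad h(v)=q\sin(v/r),\qquad g=\big(w-\varsigma h(v),\ -\chi\big).
\]
For large $T$, we have $q\le1$. Concavity gives
\[
|h(v)-h(v')|\le q\min\{2,|v-v'|/r\}\le\tfrac12\omega(|v-v'|).
\]
Since $2\varrho_T=160r$, we also have $b\le640q$.

Let $n=\lfloor D_T/2\rfloor$. For $k\in I$, we have $D_k\ge D_Tu_k/u_T\ge n$. At these times, choose $d_k\in\{0,\dots,n\}$ to maximize $\varsigma_kh(v_{k-d_k})$. At other times, set $d_k=0$. The recursion $v_{k+1}=v_k+\alpha_k\chi_k$ involves neither $\varsigma$ nor the delays. So, for $k\in I$,
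\begin{equation}\label{eq:osc}
\E[\phi_k\mid\chi]=\tfrac12\Big(\max_{k-n\le j\le k}h(v_j)-\min_{k-n\le j\le k}h(v_j)\Big)\ge0.
\end{equation}

Put $X=v_k-v_{k-n}$ and $\lambda=1-1/\tau$. The products $\chi_j\chi_{j+1}$ are independent with mean $\lambda$. Thus $\E\chi_i\chi_j=\lambda^{|i-j|}$, which is at least $1/2$ when $|i-j|\le\tau/2$. Each of the $n\ge D_T/3$ indices in the sum $X$ has at least $\tau/3$ such partners in that sum. Hence
\[
\E X^2\ge\alpha_T^2\tau D_T/18.
\]
For $i_1\le i_2\le i_3\le i_4$, we have $\E\chi_{i_1}\chi_{i_2}\chi_{i_3}\chi_{i_4}=\lambda^{i_2-i_1}\lambda^{i_4-i_3}$. This is one of the three nonnegative products of covariances obtained by pairing the indices. Therefore $\E X^4\le3(\E X^2)^2$. By the Paley--Zygmund inequality, with probability at least $1/12$,
\[
|X|\ge\alpha_T\sqrt{\tau D_T}/6\ge2\pi r.
\]

The steps of $v$ in the window have length at most $4\alpha_T\le r$, because $D_T\ge\tau\ge160$. On the displayed event, the window thus contains points within $r/2$ of a maximizer and of a minimizer of $h$. The quantity \eqref{eq:osc} is then at least $q\cos(1/2)\ge q/2$.

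It follows that $\E\bar\phi\ge q/24$. Since $\bar\phi\le q$, we get $\bP(\bar\phi\ge q/48)\ge1/48$. Now apply \eqref{eq:avg}.

\paragraph{Case 2: $b\le\omega(\theta_Tb/30)$.}
Let $Z_k=\varsigma_k$, where $\varsigma_0=1$ and the later signs are independent and uniform. Take
\[
g=\big(w-\varsigma h(v),\ -\varsigma h(v)\big).
\]
Put $q=b/6$ and $v_k^*=q\sum_{j<k}\alpha_j$. Define marker times by
\[
j_0=0,\qquad j_1=1,\qquad j_{i+1}=j_i+\lfloor D_{j_i}/2\rfloor\quad(i\ge1).
\]
For markers $j_i\le T$, set $h(v_{j_i}^*)=(-1)^iq$. Interpolate linearly between these points, and extend $h$ by constants outside them.

For $i\ge1$ and $j_i\le T$,
\begin{equation}\label{eq:gap}
v^*_{j_{i+1}}-v^*_{j_i}\ge qa\log\Big(1+\frac{D_{j_i}}{3u_{j_i}}\Big)\ge qa\log\Big(1+\frac{D_T}{3u_T}\Big)\ge\frac{q\theta_T}5.
\end{equation}
The first gap, $q\alpha_0$, satisfies the same bound for large $T$. With $r=q\theta_T/5=\theta_Tb/30$, we have $2q\le\omega(r)/3$. Hence
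\[
|h(v)-h(v')|\le2q\min\{1,|v-v'|/r\}\le\tfrac13\omega(|v-v'|).
\]
So $g-\nabla f$ has modulus $\sqrt2\,\omega/3\le\omega/2$.

We choose the delays so that $\phi_k=q$ and $v_{k+1}=v_{k+1}^*$ for every $k<T$. This holds at $k=0$, because $\varsigma_0=1$. Suppose it holds before time $k$, where $j_i\le k<j_{i+1}$ and $i\ge1$. The markers $j_{i-1}$ and $j_i$ both lie in $[k-D_k,k]$, and $h$ takes the values $q$ and $-q$ at the corresponding iterates. Read the iterate whose sign equals $\varsigma_k$. Then $\phi_k=q$ and $v_{k+1}=v_k+\alpha_kq$, which completes the induction. Set $d_k=0$ for $k\ge T$.

Thus $\bar\phi=b/6$ on every sample path, and \eqref{eq:avg} proves (b). \qed

\subsection{Part (c): linear delays}

Put $\vartheta=15/L_g\le1/4$. Then $D_k/u_k\ge\vartheta/a$ for all $k$, and $D_T\le T/4$ for large $T$. Use the construction of Case~2 with $q=1$ and infinitely many markers.

The first gap is $\alpha_0=1$. As in \eqref{eq:gap}, every later gap is at least $a\log(1+\vartheta/(3a))\ge\vartheta/5$. So $h$ is $(10/\vartheta)$-Lipschitz, and the Lipschitz constant of $g(\cdot,z)$ is at most $1+10\sqrt2/\vartheta\le L_g$. The same choice of delays, continued forever, gives $\phi_k=1$ for all $k$. Now \eqref{eq:avg} proves (c). \qed

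\end{document}
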